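\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\AUE}{\mathrm{AUE}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\fa}{\mathsf{fa}}
\newcommand{\aue}{\mathsf{aue}}
\newcommand{\scr}{s_{\mathrm{cr}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Many-User Multiple Access with Random User Activity:\\ Attaining the Spatial Coupling Bound at Finite Length\\ with Complexity Subexponential in the Payload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian multiple access channel with $L$ users and code length $n$. Each user is active independently with a fixed probability $\alpha\in(0,1)$, and then sends $k$ bits. Liu, Pascual Cobo and Venkataramanan used spatial coupling to bound the achievable probabilities of missed detection, false alarm and active user error. Their bound holds as $L\to\infty$ with $k$ fixed, and their scheme has complexity exponential in $k$. We attain the same bound at finite length and with much lower complexity. The cost is a factor $1+\delta$ in energy and in code length, and an additive $\delta$ in the error probabilities (for false alarms, $\delta$ divided by the detection probability). It suffices that $L$ and $n$ exceed $\ln L$ times a polynomial in $1/\delta$ and the total signal-to-noise ratio (SNR), and this polynomial does not depend on $k$. For bounded total SNR and $\delta\ge k^{-O(1)}$, decoding takes $nL\,2^{O(\sqrt{k\log k})}$ operations at every user density. It takes $nL\,k^{O(1)}$ operations if, in addition, either the total SNR or $\delta$ is bounded away from zero. The scheme combines tail-biting orthogonal convolutional codes, a spatially coupled Gaussian matrix, and an iterative decoder that calibrates itself on held-out channel outputs.
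\end{abstract}

\section{Introduction}

In the Gaussian multiple access channel (GMAC), the receiver observes
\begin{equation}
\bm y=\sum_{\ell=1}^L\bm c_\ell+\bm\varepsilon\in\R^n,\qquad \bm\varepsilon\sim\mathcal N(\bm 0,\bm I).
\end{equation}
Each user has its own codebook and is active with probability $\alpha$, independently of the others. An active user sends one of $M=2^k$ equally likely messages with energy about $E=E_bk$. A silent user sends $\bm c_\ell=\bm 0$. We work in the many-user regime of \cite{Pol}, where $L/n$ is close to a user density $\mu$. We call $\mu E$ the total SNR. Since $N_0=2$, it equals $2(\mu k)E_b/N_0$, so it does not depend on $k$ once the spectral efficiency $\mu k$ and $E_b/N_0$ are given.

Liu, Pascual Cobo and Venkataramanan \cite{LPV} analyze three schemes for this channel. The first has a finite-length guarantee, but its decoder searches over all message tuples. The second uses spatially coupled codebooks with approximate message passing (AMP), and gives their asymptotic achievability bound \cite[Theorem 2]{LPV}. We call this the \emph{spatial coupling bound}. It comes with no rate of convergence, and the scheme stores and processes $2^k$ codewords per user. The third is a CDMA scheme whose cost is linear in $k$, but which falls short of the bound. This leaves two questions. How many users are needed before the spatial coupling bound applies? And is exponential complexity in $k$ necessary to reach it?

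\subsection{Main Contributions}

Throughout, $\alpha\in(0,1)$ is fixed and $\Gamma:=1+\mu E$.

\begin{enumerate}
\item[i)] Theorem \ref{thm:main} is a finite-length form of the spatial coupling bound, valid for all $k$, $\mu$ and $E$. It reaches accuracy $\delta$ once $\min\{L,n\}$ exceeds a constant times $\Gamma^{17}\delta^{-13}\ln(L/\delta)$. Letting $L\to\infty$ recovers the bound of \cite{LPV}.

\item[ii)] The decoder in Theorem \ref{thm:main} replaces the factor $2^k$ in the complexity by $k4^\nu$, where $\nu$ is the constraint length of a convolutional code. One always has $\nu=O(\sqrt{k\ln(k\Gamma/\delta)})$. If $\mu E$ or $\delta$ is bounded away from zero, then $\nu=O(\ln(k\Gamma/\delta))$.

\item[iii)] The proof has two parts. Theorem \ref{thm:sim} turns the GMAC into approximate single-user Gaussian channels, for any bounded finite constellation, with a guarantee that does not involve the size or dimension of the constellation. Lemma \ref{lem:compare} shows that a tail-biting code of small constraint length has nearly the same mutual information and error probabilities as $2^k$ orthogonal signals.
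\end{enumerate}

We improve the length and the complexity at which the bound is attained, and we do not enlarge its limiting region. Table \ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Length & Complexity & Spatial coupling bound\\ \hline
\cite[Thm.\ 1]{LPV} & finite & exponential in $kL$ & not shown to be attained\\
\cite[Thm.\ 2]{LPV} & $L\to\infty$ & exponential in $k$ & attained in the limit\\
\cite[Thm.\ 4]{LPV} & $L\to\infty$ & linear in $k$ & not attained\\
Theorem \ref{thm:main} & finite & $2^{O(\sqrt{k\log k})}$ & attained within $\delta$\\
Theorem \ref{thm:main}, $\max\{\mu E,\delta\}=\Omega(1)$ & finite & polynomial in $k$ & attained within $\delta$\\ \hline
\end{tabular}
\caption{Comparison of guarantees. The factor $nL$ is omitted from the complexities. The last two rows assume bounded $\mu E$ and $\delta\ge k^{-O(1)}$.}
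\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Many-user bounds} The bounds in \cite{Pol,ZPT} rely on maximum-likelihood decoding. Spatial coupling was applied to this problem, for $\alpha=1$, by Hsieh, Rush and Venkataramanan \cite{HRV}. Kowshik \cite{Kow} gave a weaker bound that can be evaluated for large $k$, although his scheme still uses $2^k$ codewords per user. The coded CDMA schemes of \cite{LHV} are efficient for large $k$ and have exact asymptotic characterizations, but are not shown to reach the spatial coupling bound.

\paragraph{Iterative decoding} Finite-length results for AMP include \cite{RHV}, for coupled sparse superposition codes, and \cite{LW}, which allows polynomially many iterations for uncoupled sparse and robust regression. Our decoder is not AMP. It builds on the decoder of Barron and Cho \cite{BC}, from which we take the orthonormalization of successive fits and the resulting Gaussian representation. The underlying conditioning argument is also the basis of \cite{BM,LW}. We add the estimation of overlaps from held-out rows, which keeps errors from accumulating over the iterations.

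\paragraph{Spatial coupling} Threshold saturation for scalar recursions is established in \cite{DJM,Yedla}. Lemma \ref{lem:sat} is a quantitative version. Its one-sided comparison system and its shift argument follow Yedla et al.\ \cite{Yedla}.

\paragraph{Trellis codes} Orthogonal convolutional codes are due to Viterbi \cite{Vit}. For tail-biting see \cite{MW}, and for posterior computation on a trellis see \cite{BCJR}. Our comparison with orthogonal signals uses Gallager's fractional moment method \cite{Gal} and an interpolation in the style of \cite{GT}.

\subsection{Performance Metrics}

We use the metrics of \cite{LPV}. The decoder either declares a user silent or outputs a message for it. The missed detection probability $p_\MD$ is the expected fraction of active users that are declared silent. The active user error probability $p_\AUE$ is the expected fraction of active users for which a wrong message is output. The false alarm probability $p_\FA$ is the expected fraction of silent users among those declared active. A fraction $0/0$ counts as $0$.

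\paragraph{Notation} Vectors and matrices are bold, $[a]=\{1,\dots,a\}$, and $\Phi$ is the standard normal distribution function. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Information is measured in nats. Operation counts refer to real arithmetic, with unit cost for elementary functions and Gaussian samples.

\section{Finite-Length Achievability Bounds}

\subsection{Potential Function and the Spatial Coupling Bound}

Let $\bar{\bm x}$ take finitely many values in $\R^d$, with $\|\bar{\bm x}\|^2\le E$. Consider the single-user channel
\begin{equation}\label{eq:single}
\bm S=\bar{\bm x}+\bm z/\sqrt s,\qquad \bm z\sim\mathcal N(\bm 0,\bm I).
\end{equation}
Put $I(s)=I(\bar{\bm x};\bm S)$ and $\mmse(s)=\E\|\bar{\bm x}-\E[\bar{\bm x}|\bm S]\|^2$. The function $\mmse$ is continuous and non-increasing, and $I'=\mmse/2$ \cite{GSV}. The potential function is
\begin{equation}\label{eq:pot}
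F(s)=I(s)+\frac{s-\ln s}{2\mu},\qquad s>0.
\end{equation}
Let $s_*$ be its smallest global minimizer. Since $F'(s_*)=0$,
\begin{equation}\label{eq:stat}
1/s_*=1+\mu\,\mmse(s_*)\in[1,\Gamma].
\end{equation}

Index the messages by $w\in\{0,1\}^k$. The \emph{orthogonal constellation} maps $w$ to $\bm x_{\rm o}(w)=\sqrt E\,\bm e_w\in\R^M$, where $\bm e_w$ is a standard basis vector, and maps silence to $\bm 0$. For this constellation, \eqref{eq:pot} is, up to an additive constant, the potential $\mathcal F_{\rm Bayes}$ of \cite{LPV} in the variable $s=1/\tau$.

For any constellation $\bm x(w)$ of energy $E$, the likelihood ratio of $w$ against silence is $Z(w)=\exp(s\langle\bm S,\bm x(w)\rangle-sE/2)$. The MAP rule outputs $\arg\max_wZ(w)$ if the maximum is at least $T:=M(1-\alpha)/\alpha$, and declares silence otherwise. Let $\md(s)$ be the probability that it misses an active user, $\aue(s)$ the probability that it gives an active user a wrong message, and $\fa(s)$ the probability that it declares a silent user active. For the orthogonal constellation, with $y_\pm=\ln T/\sqrt{sE}\pm\sqrt{sE}/2$ and $z\sim\mathcal N(0,1)$,
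\[
\md=\Phi(y_-)\Phi(y_+)^{M-1},\qquad \fa=1-\Phi(y_+)^M,\qquad \aue=1-\E\,\Phi\big(\max\{y_+,z+\sqrt{sE}\}\big)^{M-1}.
\]
The spatial coupling bound is the triple
\begin{equation}\label{eq:eps}
\epsilon_\MD=\md(s_*),\qquad \epsilon_\AUE=\aue(s_*),\qquad
\epsilon_\FA=\frac{(1-\alpha)\fa(s_*)}{(1-\alpha)\fa(s_*)+\alpha(1-\md(s_*))},
\end{equation}
where all quantities refer to the orthogonal constellation. It is the tighter of the two bounds in \cite[Theorem 2]{LPV}, in the limit of large base matrices.

\subsection{Coding Scheme}\label{sec:scheme}

\paragraph{Tail-biting constellation} Index the bits of $w$ by $\mathbb Z_k$, and fix $\nu\in[k]$. The $i$th \emph{window} of $w$ is $(w_i,\dots,w_{i+\nu-1})$. Define
\begin{equation}
\bm x_\nu(w)=\sqrt{E/k}\,\big(\bm e_{(w_i,\dots,w_{i+\nu-1})}\big)_{i\in\mathbb Z_k}\in\R^{k2^\nu},
\end{equation}
and map silence to $\bm 0$. For $\nu=k$ these vectors are orthogonal. The likelihood ratio $Z(w)$ is a product over windows. The posterior mean and the MAP decision can therefore be computed in $O(k4^\nu)$ operations, by running the forward--backward or Viterbi recursion once from each initial state.

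\paragraph{Spatially coupled design} Let $\bm x_\ell\in\R^d$ be the constellation point of user $\ell$. Given $\delta$, put
\[
q=\lceil20\Gamma/\delta\rceil,\quad \eta=1/q,\quad R=q^2+q-1,\quad N=\lceil L/q^2\rceil,\quad m_0=\lfloor n/R\rfloor,\quad a^2=\frac{(1+\delta)(1-\eta)}{qm_0}.
\]
There are $q^2$ column blocks of $N$ users, and $R$ row blocks of $m_0$ channel uses. Leftover channel uses stay idle. If $Nq^2>L$, the receiver simulates the missing users and adds their signals to $\bm y$. A user in column block $\sfc$ has a matrix $\bm A_\ell\in\R^{n\times d}$ with i.i.d.\ $\mathcal N(0,a^2)$ entries in row blocks $\sfc,\dots,\sfc+q-1$, and zeros elsewhere. Up to scaling, this is the $(\omega,\Lambda)=(q,q^2)$ design of \cite{LPV}. The user sends $\bm A_\ell\bm x_\ell$ if this vector has energy at most $(1+\delta)E$, and sends $\bm 0$ otherwise.

\subsection{Error Analysis}

\begin{thm}[Finite-length spatial coupling bound]\label{thm:main}
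For each $\alpha\in(0,1)$ there is a constant $K$ with the following property. Let $k\ge1$, $\mu,E>0$ and $\delta\in(0,1/2]$, and put
\begin{equation}\label{eq:nu}
D=\ln\frac{k\Gamma}{\delta},\qquad
\nu=\min\left\{k,\ \left\lceil\frac{KD}{\max\{\delta,\ \min(\mu E,1),\ \sqrt{D/k}\}}\right\rceil\right\}.
\end{equation}
Suppose that
\begin{equation}
n\ge(1+\delta)L/\mu,\qquad \min\{L,n\}\ge K\Gamma^{17}\delta^{-13}\ln(L/\delta).
\end{equation}
Then there is a deterministic code, with every codeword of energy at most $(1+\delta)E$, for which
\begin{equation}\label{eq:main}
p_\MD\le\epsilon_\MD+\delta,\qquad p_\AUE\le\epsilon_\AUE+\delta,\qquad p_\FA\le\epsilon_\FA+\frac{\delta}{1-\epsilon_\MD}.
\end{equation}
Its decoder uses at most $K\Gamma\delta^{-1}\,nL\,k4^\nu$ operations.
\end{thm}

\paragraph{Remarks}
\begin{enumerate}
\item Fix $k,\mu,E$ and take $\delta=L^{-1/14}$ and $n=\lceil(1+\delta)L/\mu\rceil$. The hypotheses hold for large $L$, so the theorem contains the asymptotic bound \eqref{eq:eps} and adds a rate of convergence.
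\item The three terms in the maximum in \eqref{eq:nu} give three bounds on $4^\nu$:
\[
(k\Gamma/\delta)^{O(1/\delta)},\qquad (k\Gamma/\delta)^{O(1+1/(\mu E))},\qquad 2^{O(\sqrt{kD})}.
\]
For example, at fixed spectral efficiency and fixed $E_b/N_0$, accuracy $\delta=1/k$ is reached with $L$, $n$ and the decoding time all polynomial in $k$.
\item The constants and exponents are not optimized, and the theorem gives no useful numbers at practical lengths. The operation count excludes the offline choice of the code and of the decoding schedule.
\end{enumerate}

Theorem \ref{thm:main} is derived in Section \ref{sec:proofmain} from the following result, which is proved in Section \ref{sec:proofsim}.

\begin{thm}[Reduction to single-user channels]\label{thm:sim}
There is a universal constant $C_0$ with the following property. Let $\bm x_1,\dots,\bm x_L$ be i.i.d.\ copies of any finitely supported $\bar{\bm x}\in\R^d$ with $\|\bar{\bm x}\|^2\le E$, and let $s_*$ be the smallest minimizer of its potential \eqref{eq:pot}. Let $\delta,\zeta\in(0,1/2]$ and $s\in(0,s_*]$, and suppose that
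\[
n\ge(1+\delta)L/\mu,\qquad \min\{L,n\}\ge C_0\Gamma^{17}\delta^{-13}\ln(L/\zeta).
\]
With the design of Section \ref{sec:scheme}, the decoder of Section \ref{sec:dec} outputs $\bm S_1,\dots,\bm S_L\in\R^d$ such that, for every measurable $f$ with values in $[0,1]$,
\[
\P\left(\Big|\frac1L\sum_{\ell=1}^Lf(\bm x_\ell,\bm S_\ell)-\E f\big(\bar{\bm x},\bar{\bm x}+\bm z/\sqrt s\big)\Big|>\delta\right)\le\zeta .
\]
It uses $O(\Gamma nLd/\delta)$ operations and $O(\Gamma L/\delta)$ evaluations of the posterior mean for the channel \eqref{eq:single}.
\end{thm}

\section{Iterative Decoding with Held-Out Rows}\label{sec:dec}

The decoder alternates between two kinds of steps. A row step converts a new estimate into a new noisy observation of the signal. A column step combines such observations. We write $\bm x_\sfc\in\R^{Nd}$ for the stacked points of column block $\sfc$.

\paragraph{Row step} Fix a row block. Let $\bm\xi$ consist of the vectors $a\bm x_\sfc$ for the column blocks that meet it, followed by a last entry equal to $1$. If no codeword is truncated, the outputs of the block are $y_i=\langle\bm G_i,\bm\xi\rangle$. Here the $\bm G_i$ are independent standard Gaussian vectors, and the last entry of $\bm G_i$ is the channel noise. The receiver knows all the other entries.

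Set aside $q^2+1$ batches of $m'=\lfloor\eta m_0/(q^2+1)\rfloor$ rows each. The remaining $m\ge(1-\eta)m_0$ rows form a matrix $\bm G$.

In step $0$, let $\bm u_0=\bm G\bm\xi/\|\bm G\bm\xi\|$. Let $\hat\phi_0$ be the larger of $1$ and the average of $y_i^2$ over batch $0$. Put $\hat b_0=\hat\phi_0^{-1/2}$ and $\hat{\bm p}_0=\bm 0$.

Step $j\ge1$ takes a new estimate $\hat{\bm x}_\sfc$, padded with zeros to the length of $\bm\xi$. If it lies in the span of $\bm v_1,\dots,\bm v_{j-1}$, nothing is done. Otherwise, orthonormalize it against these vectors to get $\bm v_j$, and orthonormalize $\bm G\bm v_j$ against $\bm u_0,\dots,\bm u_{j-1}$ to get $\bm u_j$. Let $\hat\beta_j$ be the average of $y_i\langle\bm G_i,\bm v_j\rangle$ over batch $j$, and put
\begin{equation}\label{eq:bp}
\hat\phi_j=\max\Big\{1,\hat\phi_0-\sum_{i=1}^j\hat\beta_i^2\Big\},\qquad
\hat b_j=\frac{-\hat\beta_j}{(\hat\phi_{j-1}\hat\phi_j)^{1/2}},\qquad
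\hat{\bm p}_j=\frac{\hat\phi_{j-1}\bm v_j+\hat\beta_j\sum_{i<j}\hat\beta_i\bm v_i}{(\hat\phi_{j-1}\hat\phi_j)^{1/2}}.
\end{equation}
Each step $j\ge0$ produces an observation and a gain,
\[
\bm o_j=\bm G^\top\bm u_j-\sqrt m\,\hat{\bm p}_j,\qquad h_j=a\sqrt m\,\hat b_j .
\]
The last entry of $\bm o_j$ is unknown to the receiver and is never used.

\paragraph{Column step} Fix a column block $\sfc$ and a target SNR $s$, and put $s'=s/(1-\eta)$. List the pairs $(h_i,\bm o_i)$ produced so far by the $q$ row blocks that meet $\sfc$, in order of production, with $\bm o_i$ restricted to block $\sfc$. Successively let $\theta_i$ be the largest number in $[0,1]$ for which $\sum_{i'\le i}\theta_{i'}h_{i'}^2\le s'$. With fresh standard Gaussian vectors $\bm z'$ and $\bm z''$, form
\begin{equation}\label{eq:col}
\bm S_\sfc=\frac1{s'}\Big[\sum_i\theta_ih_i\bm o_i+\Big(s'-\sum_i\theta_i^2h_i^2\Big)^{1/2}\bm z'\Big]+\sqrt{\eta/s}\;\bm z''.
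\end{equation}
Its sections are the vectors $\bm S_\ell$ of the users in the block.

\paragraph{Schedule} For a nonnegative sequence $\psi=(\psi_\sfc)_{\sfc\in\mathbb Z}$, define
\begin{equation}\label{eq:se}
\gamma_\sfr=\frac1q\sum_{\sfc=\sfr-q+1}^{\sfr}\psi_\sfc,\qquad
s_\sfc(\psi)=\frac1q\sum_{\sfr=\sfc}^{\sfc+q-1}g(\gamma_\sfr),\qquad
g(\gamma)=\frac1{1+\mu\gamma-6\eta\mu E}.
\end{equation}
Note that $6\eta\mu E\le1/2$. Start with $\psi_\sfc=E$ and $\hat{\bm x}_\sfc=\bm 0$ for $\sfc\in[q^2]$, and with $\psi_\sfc=0$ for other $\sfc$. Perform step $0$ in every row block. While some $\sfc\in[q^2]$ satisfies
\begin{equation}\label{eq:while}
\psi_\sfc\ge\mmse(s_\sfc(\psi))+2\eta E,
\end{equation}
take the smallest such $\sfc$ and do the following.
\begin{enumerate}
\item Perform a column step for $\sfc$ with target $s_\sfc(\psi)$.
\item Replace $\hat{\bm x}_\sfc$ by the user-wise posterior means for the channel \eqref{eq:single} at this SNR.
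\item Pass $\hat{\bm x}_\sfc$ to a row step in each row block that meets $\sfc$, and decrease $\psi_\sfc$ by $\eta E$.
\end{enumerate}
Finally, perform a column step with target $s$ in every column block, and output the results.

The schedule is deterministic. Each column block is updated fewer than $q$ times, so each row block needs at most $q^2+1$ batches.

\section{Proof of Theorem \ref{thm:sim}}\label{sec:proofsim}

\subsection{Preliminaries}

Let $t=C\ln(L/\zeta)\ge1$ for a large universal $C$. By taking $C_0$ large, we may assume
\begin{equation}\label{eq:large}
\min\{N,m_0\}\ge C_1\Gamma^4q^{11}t
\end{equation}
for a universal $C_1$ as large as we wish. We use three standard inequalities \cite{Ver}, each failing with probability at most $2e^{-t}$.
\begin{itemize}
\item An average of $N$ independent $[0,1]$-valued variables is within $\sqrt{t/N}$ of its mean.
\item A standard Gaussian vector in $\R^p$ has norm within $O(\sqrt t)$ of $\sqrt p$.
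\item For $t\le m'$ and i.i.d.\ centered Gaussian pairs $(X_i,Y_i)$, the average of $m'$ products $X_iY_i$ is within $O\big(\sqrt{\E X_1^2\,\E Y_1^2\,t/m'}\big)$ of its mean.
\end{itemize}
By the second inequality and \eqref{eq:large}, some transmitted codeword is truncated with probability at most $2Le^{-t}$. We therefore analyze the system without truncation.

Since $N\le(1+\eta)L/q^2$, $m_0\ge(1-\eta)n/R$ and $R\le(1+\eta)q^2$, we have
\begin{equation}\label{eq:aN}
a^2Nq\le(1+\eta)^2\mu,\qquad\text{and hence}\qquad 1\le\|\bm\xi\|^2\le2\Gamma .
\end{equation}

\subsection{Row and Column Steps}

In a given row block, put $\beta_j=\langle\bm\xi,\bm v_j\rangle$ and $\phi_j=\|\bm\xi\|^2-\sum_{i=1}^j\beta_i^2$. Thus $\phi_j$ is the squared distance from $\bm\xi$ to the span of $\bm v_1,\dots,\bm v_j$. The last entry of $\bm\xi$ ensures that $\phi_j\ge1$.

\begin{lem}[Row steps]\label{lem:row}
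At every row step,
\begin{equation}\label{eq:obs}
\bm o_j=\sqrt m\,\hat b_j\bm\xi+\bm z_j+\bm r_j .
\end{equation}
Here $\bm z_j$ is standard Gaussian conditionally on the users' points, on $\hat b_j$, and on all earlier steps in all blocks. Outside an event of probability $O(q^4e^{-t})$, all steps satisfy
\begin{equation}\label{eq:rowgood}
\|\bm r_j\|^2\lesssim\Gamma^4q^5t,\qquad \sum_{i=0}^j\hat b_i^2\ge\frac{(1-\eta)^2}{\phi_j}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Geometry.} Define $b_j$ and $\bm p_j$ like $\hat b_j$ and $\hat{\bm p}_j$, using the true $\beta_i$ and $\phi_i$. Put $\bm d_j=b_j\bm\xi+\bm p_j$. Then $\bm d_0=\bm\xi/\|\bm\xi\|$, and for $j\ge1$,
\[
\bm d_j=\frac{\phi_{j-1}\bm v_j-\beta_j\big(\bm\xi-\sum_{i<j}\beta_i\bm v_i\big)}{(\phi_{j-1}\phi_j)^{1/2}}.
\]
This is a unit vector orthogonal to $\bm\xi,\bm v_1,\dots,\bm v_{j-1}$, with $\langle\bm d_j,\bm v_j\rangle>0$. So $\bm d_0,\bm d_1,\dots$ is the Gram--Schmidt sequence of $\bm\xi,\bm v_1,\dots$, and consequently $\bm u_0,\bm u_1,\dots$ is the Gram--Schmidt sequence of $\bm G\bm d_0,\bm G\bm d_1,\dots$. Also $b_j^2=1/\phi_j-1/\phi_{j-1}$ for $j\ge1$, so
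\begin{equation}\label{eq:tel}
\sum_{i=0}^jb_i^2=1/\phi_j .
\end{equation}

\emph{Conditioning.} Let $\bm\Pi_j$ and $\bm Q_j$ be the projections onto the spans of $\bm d_0,\dots,\bm d_j$ and $\bm u_0,\dots,\bm u_j$, with $\bm\Pi_{-1}$ and $\bm Q_{-1}$ equal to zero. The \emph{history} consists of the users' points, the batches opened so far, the auxiliary Gaussians drawn so far, and the vectors $\bm G\bm d_i$ and $\bm G^\top\bm u_i$ of all earlier row steps. We claim that, given the history, the matrices $(\bm I-\bm Q_{j-1})\bm G(\bm I-\bm\Pi_{j-1})$ of the different row blocks are independent and standard Gaussian on the corresponding subspaces.

This is true initially. Consider a step $j$. The history determines $\bm v_j$, and hence $\bm d_j$. Opening batch $j$ determines $\hat b_j$ and reveals nothing about $\bm G$. Next, $(\bm I-\bm Q_{j-1})\bm G\bm d_j$ is standard Gaussian in dimension $m-j$. Its direction is $\bm u_j$, and we denote its norm by $\chi_j$. It is independent of $(\bm I-\bm Q_{j-1})\bm G(\bm I-\bm\Pi_j)$. The latter matrix splits into two independent parts, $\bm u_j^\top\bm G(\bm I-\bm\Pi_j)$ and $(\bm I-\bm Q_j)\bm G(\bm I-\bm\Pi_j)$. This preserves the claim.

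Since $\bm u_j\perp\bm G\bm d_i$ for $i<j$, we obtain
\[
\bm G^\top\bm u_j=\chi_j\bm d_j+(\bm I-\bm\Pi_j)\bm z_j .
\]
Here $\bm z_j$ is completed to a standard Gaussian vector by an auxiliary independent component in the range of $\bm\Pi_j$. This gives \eqref{eq:obs} with
\begin{equation}\label{eq:rem}
\bm r_j=(\chi_j-\sqrt m)\bm d_j-\bm\Pi_j\bm z_j+\sqrt m\,\big[(b_j-\hat b_j)\bm\xi+\bm p_j-\hat{\bm p}_j\big].
\end{equation}

\emph{Estimation errors.} Batch $j$ is independent of $(\bm\xi,\bm v_j)$, whatever happened in earlier steps. There are $O(q^4)$ row steps. So, outside an event of probability $O(q^4e^{-t})$, all of them satisfy
\[
|\hat\phi_0-\phi_0|\lesssim\Gamma\sqrt{t/m'},\qquad |\hat\beta_j-\beta_j|\lesssim\sqrt{\Gamma t/m'},\qquad |\chi_j-\sqrt m|+\|\bm\Pi_j\bm z_j\|\lesssim q+\sqrt t .
\]
Put $\epsilon_0=q\sqrt{\Gamma t/m'}$. Since $m'\gtrsim m_0/q^3$, we have $\epsilon_0^2\lesssim\Gamma q^5t/m_0$. By \eqref{eq:large}, $\epsilon_0$ is at most an arbitrarily small constant times $\eta\Gamma^{-3/2}$.

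Now $\|\hat{\bm\beta}-\bm\beta\|\lesssim\epsilon_0$ and $\|\bm\beta\|^2\le2\Gamma$, so $|\hat\phi_j-\phi_j|\lesssim\sqrt\Gamma\epsilon_0$. The map $(x,y)\mapsto(xy)^{-1/2}$ is bounded by $1$ and is $1$-Lipschitz on $[1,\infty)^2$. The numerator of $\bm p_j$ has norm $O(\Gamma)$, and differs from that of $\hat{\bm p}_j$ by $O(\sqrt\Gamma\epsilon_0)$. Therefore
\[
\|\hat{\bm b}-\bm b\|\lesssim\Gamma\epsilon_0,\qquad\|\hat{\bm p}_j-\bm p_j\|\lesssim\Gamma^{3/2}\epsilon_0 ,
\]
where $\bm b=(b_0,\dots,b_j)$. Substituting in \eqref{eq:rem} gives the first bound in \eqref{eq:rowgood}. The second follows from \eqref{eq:tel}, because $\|\bm b\|\ge(2\Gamma)^{-1/2}$ and hence $\|\hat{\bm b}-\bm b\|\le\eta\|\bm b\|$.
\end{proof}

\begin{lem}[Column steps]\label{lem:col}
Consider a scheduled column step with target $s$, and fix a measurable $f$ with values in $[0,1]$. Outside an event of probability $4e^{-t}$, the following holds. If \eqref{eq:rowgood} holds for all earlier row steps and $\sum_ih_i^2\ge s'$, then the average of $f(\bm x_\ell,\bm S_\ell)$ over the block is within $\eta/4$ of $\E f(\bar{\bm x},\bar{\bm x}+\bm z/\sqrt s)$.
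\end{lem}

\begin{proof}
Restricted to the block, \eqref{eq:obs} reads $\bm o_i=h_i\bm x_\sfc+\bm z_i+\bm r_i$. We count a skipped row step as having $h_i=0$ and a fresh $\bm z_i$. Put
\[
\bm w=\frac1{\sqrt{s'}}\Big[\sum_i\theta_ih_i\bm z_i+\Big(s'-\sum_i\theta_i^2h_i^2\Big)^{1/2}\bm z'\Big].
\]
Each coefficient is determined before the Gaussian vector that it multiplies is revealed, and the squared coefficients sum to exactly $1$. Taking conditional expectations one term at a time, starting from the last, gives
\[
\E\big[\exp\big(\mathrm i\langle\bm v,\bm w\rangle+\|\bm v\|^2/2\big)\,\big|\,\bm x_\sfc\big]=1\qquad\text{for every }\bm v .
\]
Thus $\bm w$ is exactly standard Gaussian and independent of $\bm x_\sfc$.

Under the stated conditions, $\sum_i\theta_ih_i^2=s'$. Hence
\[
\bm S_\sfc=\bm x_\sfc+\bm w/\sqrt{s'}+\bm r+\sqrt{\eta/s}\,\bm z'',\qquad \bm r=\frac1{s'}\sum_i\theta_ih_i\bm r_i .
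\]
The sum has $O(q^3)$ terms, so the Cauchy--Schwarz inequality gives $s'\|\bm r\|^2\lesssim\Gamma^4q^8t$.

Let $\bar f(\bm x,\bm u)=\E f(\bm x,\bm u+\sqrt{\eta/s}\,\bm z)$. The total variation distance between $\mathcal N(\bm u,\sigma^2\bm I)$ and $\mathcal N(\bm u',\sigma^2\bm I)$ is at most $\|\bm u-\bm u'\|/\sigma$. So $\bar f$ is $\sqrt{s/\eta}$-Lipschitz in $\bm u$. We now make three replacements in the block average.
\begin{itemize}
\item Conditionally on everything but $\bm z''$, replace $f$ by its mean $\bar f$. This costs $\sqrt{t/N}$.
\item Remove $\bm r$. This costs at most $\sqrt{s/\eta}\,\|\bm r\|/\sqrt N\lesssim\sqrt{\Gamma^4q^9t/N}$.
\item Replace the average of the i.i.d.\ terms $\bar f(\bm x_\ell,\bm x_\ell+\bm w_\ell/\sqrt{s'})$ by its mean. This costs $\sqrt{t/N}$.
\end{itemize}
The first and third bounds each fail with probability at most $2e^{-t}$. The final mean is the required one, because $1/s'+\eta/s=1/s$. By \eqref{eq:large}, the total cost is at most $\eta/4$.
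\end{proof}

\subsection{Threshold Saturation}

\begin{lem}\label{lem:sat}
When the schedule stops, $s_\sfc(\psi)\ge s_*$ for all $\sfc\in[q^2]$.
\end{lem}

\begin{proof}
Put $\tilde m(s)=\mmse(\min\{s,s_*\})$, $\psi_-=\mmse(s_*)+2\eta E$ and $s_-=g(\psi_-)$. By \eqref{eq:stat},
\begin{equation}\label{eq:sminus}
1/s_*-1/s_-=4\eta\mu E,\qquad\text{so}\qquad s_*<s_-\le2s_* .
\end{equation}
Fix $\bar\psi_\sfc=\psi_-$ for $\sfc\le0$. For $\sfc\ge1$, start from $\bar\psi_\sfc=E+2\eta E$ and iterate the map $\bar\psi_\sfc\leftarrow\tilde m(s_\sfc(\bar\psi))+2\eta E$. This map is monotone. Its iterates decrease, are non-decreasing in $\sfc$, and dominate the final $\psi$ because \eqref{eq:while} fails for every $\sfc\in[q^2]$.

Let $\bar\psi$ now denote the limit, with associated sequences $\bar\gamma_\sfr$ and $\bar s_\sfc$ from \eqref{eq:se}. By continuity,
\[
\bar\psi_\sfc\le\tilde m(\bar s_\sfc)+2\eta E\qquad\text{for all }\sfc\in\mathbb Z .
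\]
As $\sfc$ increases, $\bar\psi_\sfc$ rises from $\psi_-$ to a limit $\psi_\infty\le\psi_-+E$, and $\bar s_\sfc$ falls from $s_-$ to $s_\infty=g(\psi_\infty)$. Since $s_\sfc(\psi)\ge\bar s_\sfc\ge s_\infty$, it suffices to show that $s_\infty\ge s_*$.

Exchanging the order of summation gives
\[
\sum_\sfc(\bar\psi_\sfc-\bar\psi_{\sfc-1})\bar s_\sfc=\sum_\sfr(\bar\gamma_\sfr-\bar\gamma_{\sfr-1})g(\bar\gamma_\sfr).
\]
We sum by parts on the left, and use $\int_{\psi_-}^{\psi_\infty}g=\psi_\infty s_\infty-\psi_-s_-+\int_{s_\infty}^{s_-}g^{-1}$. This yields
\[
\int_{s_\infty}^{s_-}g^{-1}=\Big[\int_{\psi_-}^{\psi_\infty}g-\sum_\sfr(\bar\gamma_\sfr-\bar\gamma_{\sfr-1})g(\bar\gamma_\sfr)\Big]+\sum_\sfc\bar\psi_{\sfc-1}(\bar s_{\sfc-1}-\bar s_\sfc).
\]
The increments of $\bar\gamma$ are at most $\eta E$ and $g$ is decreasing, so the bracket is at most $\eta E(s_--s_\infty)$. Since $\tilde m$ is non-increasing, the last sum is at most $\int_{s_\infty}^{s_-}(\tilde m+2\eta E)$. Hence
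\begin{equation}\label{eq:area}
\int_{s_\infty}^{s_-}\big(g^{-1}(s)-\tilde m(s)-3\eta E\big)\,ds\le0 .
\end{equation}

Suppose that $s_\infty<s_*$. On $[s_\infty,s_*]$ the integrand equals $-2F'(s)+3\eta E$. Its integral there is positive, because $s_*$ minimizes $F$. On $[s_*,s_-]$ the integrand equals
\[
\frac{1/s-1/s_-}{\mu}-\eta E\ \ge\ \frac{s_--s}{\mu s_-^2}-\eta E .
\]
By \eqref{eq:sminus}, the right side has average $2\eta Es_*/s_--\eta E\ge0$ over this interval. This contradicts \eqref{eq:area}.
\end{proof}

\subsection{Completing the Proof}

Apply Lemma \ref{lem:col} to each intermediate column step, with $f$ equal to the squared error of the posterior mean divided by $4E$. Apply it to each final step with the given $f$. Together with Lemma \ref{lem:row} and the truncation event, the exceptional events have total probability $O(Le^{-t})$, which is at most $\zeta$. We work outside them and show by induction that
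\begin{equation}\label{eq:inv}
\|\bm x_\sfc-\hat{\bm x}_\sfc\|^2\le N\psi_\sfc\qquad\text{for all }\sfc\in[q^2].
\end{equation}

This holds at the start. Suppose that it holds at some point of the schedule. In row block $\sfr$, the span of the $\bm v_j$ contains the current estimates. By \eqref{eq:aN}, the current value of $\phi_j$ is then at most $(1+\eta)^2(1+\mu\gamma_\sfr)$. By \eqref{eq:rowgood}, the gains available to column block $\sfc$ satisfy
\[
\sum_ih_i^2\ge(1+\delta)(1-\eta)^6\,\frac1q\sum_{\sfr=\sfc}^{\sfc+q-1}\frac1{1+\mu\gamma_\sfr}\ge\frac{s_\sfc(\psi)}{1-\eta}.
\]
The last step uses $(1+\delta)(1-\eta)^7(1-6\eta\mu E)\ge(1+\delta)(1-7\eta\Gamma)\ge1$. So Lemma \ref{lem:col} applies for any target up to $s_\sfc(\psi)$. The new estimate has squared error at most $N(\mmse(s_\sfc(\psi))+\eta E)$. By \eqref{eq:while}, this is at most $N(\psi_\sfc-\eta E)$, which preserves \eqref{eq:inv}.

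By Lemma \ref{lem:sat}, the final target $s\le s_*$ is available in every block. The average of $f$ over all $Nq^2$ users is therefore within $\eta/4$ of its required value. Discarding the simulated users changes it by at most $q^2/L\le\eta/2$, and $\eta\le\delta$.

There are $O(q^4)$ row steps, each costing $O(m_0qNd)$ operations. There are $O(q^3)$ column steps, each costing $O(q^3Nd)$ operations and at most $N$ posterior means. The totals are $O(qnLd)$ and $O(qL)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

In this section $I,F,s_*,\mmse,\md,\fa,\aue$ refer to the orthogonal constellation, and a subscript $\nu$ marks the tail-biting one. Put
\[
\lambda=\ln M,\qquad \scr=2\lambda/E,\qquad \Delta(s)=1-\min\{s/\scr,\ \scr/s\},\qquad B=\max\{1,\alpha/(1-\alpha)\}.
\]
For $2\le\nu<k$, define
\begin{equation}\label{eq:rho}
r=\max\Big\{\Delta(s),\frac{\nu-1}{4k}\Big\},\qquad \rho(s)=2k^2\,2^{-r(\nu-1)/2}.
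\end{equation}

\subsection{Overlapping Codewords}

For $\theta\in[0,1]$, consider the constellation $(\sqrt\theta\,\bm x_\nu(w),\sqrt{1-\theta}\,\bm x_{\rm o}(w))$ on the channel \eqref{eq:single}, with likelihood ratios $Z(w)$. Adding a fixed word to all messages modulo $2$ only permutes coordinates. We may therefore assume that an active user sends $w=0$. We write $\P_1,\E_1$ for this case, and $\P_0$ for a silent user.

Let $J(w)\subseteq\mathbb Z_k$ be the set of nonzero windows of $w$. Split the nonzero words into $\cD=\{w:J(w)=\mathbb Z_k\}$ and the remaining set $\cN$. The words in $\cN$ are those whose codewords overlap $\bm x_\nu(0)$. Put $Z_\cN=\sum_{w\in\cN}Z(w)$.

\begin{lem}\label{lem:overlap}
For $2\le\nu<k$, all $s>0$ and all $\theta\in[0,1]$,
\[
\E_1\min\Big\{1,\frac{Z_\cN}{\max\{M,Z(0)\}}\Big\}\le\rho(s).
\]
\end{lem}

\begin{proof}
For $w\in\cN$, the set $J=J(w)$ is a union of $j\ge1$ maximal cyclic intervals, and there are at most $k^{2j}$ such sets. A nonzero bit $w_i$ puts all of $i-\nu+1,\dots,i$ in $J$. So the first $\nu-1$ positions of each interval, and all positions outside $J$, carry zero bits. Hence at most $2^{|J|-j(\nu-1)}$ words have a given $J$.

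Let $Z_J$ be the sum of $Z(w)$ over these words. Put $u=sE$ and $b=\theta(1-|J|/k)$, so that $2^{|J|}\le M^{1-b}$. Write $\ln Z(0)=X+X'$, where $X$ is the contribution of the windows outside $J$. Then $X\sim\mathcal N(bu/2,bu)$ and $X'\sim\mathcal N((1-b)u/2,(1-b)u)$.

Condition on the coordinates used by the word $0$. Each of the other coordinates contributes an independent factor of mean $1$ to $Z(w)$. So the conditional mean of $Z_J$ is at most $2^{-j(\nu-1)}M^{1-b}e^X$. We apply Jensen's inequality with the exponent $r\in(0,1)$ from \eqref{eq:rho}, and write $\Delta=\Delta(s)\le r$.

If $u\le2\lambda$, then $u/2=(1-\Delta)\lambda$, and
\[
\E_1(Z_J/M)^r\le2^{-rj(\nu-1)}e^{rb[(1+r)u/2-\lambda]}\le2^{-rj(\nu-1)}e^{r(r-\Delta)\lambda}.
\]
If $u>2\lambda$, then $\lambda=(1-\Delta)u/2$, and
\[
\E_1(Z_J/Z(0))^r\le2^{-rj(\nu-1)}e^{r(1-b)[\lambda-(1-r)u/2]}\le2^{-rj(\nu-1)}e^{r(r-\Delta)u/2}.
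\]
If $r=\Delta$, the last exponential in each display equals $1$. Otherwise $\Delta<r=(\nu-1)/(4k)\le1/4$, so $u/2\le2\lambda$, and the exponential is at most $e^{2r^2\lambda}=2^{r(\nu-1)/2}$.

Finally, $\min\{1,\sum_Jx_J\}\le\sum_Jx_J^r$ for nonnegative $x_J$. The expectation in the lemma is thus at most $\sum_{j\ge1}(\rho(s)/2)^j$. This is at most $\rho(s)$ when $\rho(s)\le1$, and the claim is trivial otherwise.
\end{proof}

\begin{lem}[Comparison with orthogonal signals]\label{lem:compare}
For $2\le\nu<k$ and all $s>0$,
\begin{gather}
0\le I(s)-I_\nu(s)\le sE\sqrt{\rho(s)},\label{eq:Icomp}\\
\fa_\nu(s)\le\fa(s),\qquad \aue_\nu(s)\le\aue(s)+B\rho(s),\qquad \md_\nu(s)\le\md(s)+2B^2\rho(s).\label{eq:Pcomp}
\end{gather}
\end{lem}

\begin{proof}
\emph{Mutual information.} Let $I^\theta$ be the mutual information of the interpolated constellation. Let $w$ be the user's state, which may be silence, and let $w'$ be a sample from its posterior. Applying the I-MMSE identity to each of the two components gives
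\[
\frac{dI^\theta}{d\theta}=\frac s2\,\E\big[\langle\bm x_{\rm o}(w),\bm x_{\rm o}(w')\rangle-\langle\bm x_\nu(w),\bm x_\nu(w')\rangle\big].
\]
The bracket lies in $[-E,0]$. It vanishes unless both states are active and $w+w'\in\cN$. So it suffices to show that $\E_1[Z_\cN/\sum_wZ(w)]\le2\sqrt\rho$, where we may assume $\rho=\rho(s)\le1$.

The variable $M^{-1}\sum_wZ(w)$ is the likelihood ratio of an active user against a silent one. By a change of measure and symmetry, it is below $\sqrt\rho$ with $\P_1$-probability at most $\sqrt\rho$. Outside this event, $\sum_wZ(w)\ge\sqrt\rho\max\{M,Z(0)\}$, and Lemma \ref{lem:overlap} bounds the contribution by $\rho/\sqrt\rho$. This proves \eqref{eq:Icomp}.

\emph{False alarms and active user errors.} Take $\theta=1$. Slepian's inequality \cite{Sle} implies that the maximum of identically distributed, jointly Gaussian variables with nonnegative correlations is stochastically at most the maximum of independent copies. Applied to $\ln Z(w)$ under $\P_0$, it gives $\fa_\nu\le\fa$.

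Under $\P_1$, the family $(Z(w))_{w\in\cD}$ is independent of $Z(0)$ and has the same law as under $\P_0$. Slepian's inequality therefore gives
\[
\P_1\Big(\max_{w\in\cD}Z(w)\ge\max\{T,Z(0)\}\Big)\le\aue .
\]
Since $B\max\{T,Z(0)\}\ge\max\{M,Z(0)\}$, Lemma \ref{lem:overlap} and Markov's inequality give $\P_1(Z_\cN\ge\max\{T,Z(0)\})\le B\rho$. Adding the two bounds proves the claim for $\aue_\nu$.

\emph{Missed detections.} Let $A_w=\{Z(w)\ge T\}$ and $p=\P_0(A_w)\le1/T$. By the independence just noted,
\[
\md_\nu\le\P_1(A_0^c)\;\P_0\Big(\bigcap_{w\in\cD}A_w^c\Big),\qquad\text{whereas}\qquad \md=\P_1(A_0^c)(1-p)^{M-1}.
\]
Put $p'=\P_0(A_0\cap\bigcup_{w\in\cN}A_w)$. On this event, $T/Z(0)\le\min\{1,Z_\cN/Z(0)\}$ and $BZ(0)\ge\max\{M,Z(0)\}$. Changing measure to $\P_1$ and using Lemma \ref{lem:overlap} gives $p'\le B\rho/T$.

We finish with an induction of the kind used in \cite{BS}. Order $\cD$, and let $Q_i$ be the $\P_0$-probability that none of the first $i$ events $A_w$ occurs. The $i$th event is independent of the family of events whose codewords do not overlap the $i$th codeword. Hence $Q_{i-1}-Q_i\ge pQ_{i-1}-p'$. It follows that
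\[
Q_{|\cD|}\le(1-p)^{|\cD|}+Mp'\le(1-p)^{M-1}+|\cN|p+B^2\rho .
\]
Every word in $\cN$ has a zero window, so $|\cN|\le kM2^{-\nu}$ and $|\cN|p\le Bk2^{-\nu}\le B\rho$.
\end{proof}

\subsection{Locating the Minimizer}

Put $\epsilon=\delta/16$, $\kappa=1+4\epsilon$ and $\delta_1=\alpha\delta/4$. Define
\[
F^\kappa(s)=I(s)+\frac{s-\kappa\ln s}{2\mu},\qquad F_\nu^\kappa(s)=I_\nu(s)+\frac{s-\kappa\ln s}{2\mu}.
\]
Let $s_\nu$ be the smallest global minimizer of $F_\nu^\kappa$. As in \eqref{eq:stat}, $s_\nu\in[1/\Gamma,2]$.

\begin{lem}\label{lem:target}
If $K$ is large enough in terms of $\alpha$, there is an $s\le s_\nu$ such that
\begin{equation}\label{eq:target}
\md_\nu(s)\le\md(s_*)+\delta_1,\qquad \aue_\nu(s)\le\aue(s_*)+\delta_1,\qquad \fa_\nu(s)\le\fa(s_*)+\delta_1 .
\end{equation}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:crit}
I(s_\nu)-I_\nu(s_\nu)<\frac{\epsilon^2}{2\mu}\quad\Longrightarrow\quad s_\nu>(1+2\epsilon)s_* .
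\end{equation}
For $s\le s_*$ we have $F^\kappa(s)\ge F^\kappa(s_*)$, because $F^\kappa-F$ is decreasing. For $s=xs_*$ with $1\le x\le\kappa$, \eqref{eq:stat} gives $2\mu(F^\kappa)'(s)\le-(\kappa-x)/(xs_*)$. Integrating over $1+2\epsilon\le x\le\kappa$ shows that
\[
F^\kappa(s)\ge F^\kappa(\kappa s_*)+\frac{\epsilon^2}{2\mu}\qquad\text{for all }s\le(1+2\epsilon)s_* .
\]
Since $F^\kappa_\nu(s_\nu)\le F^\kappa_\nu(\kappa s_*)\le F^\kappa(\kappa s_*)$, this proves \eqref{eq:crit}.

If $\nu=k$, the two constellations are isometric and we take $s=s_*$. So assume $\nu<k$. Put
\[
\bar\delta=\max\{\delta,\min(\mu E,1)\},\qquad c_0=\alpha/2048,\qquad \rho_0=e^{-K_2D}.
\]
Since $e^{-D}=\delta/(k\Gamma)\le1/2$, we can choose $K_2$, depending only on $\alpha$, so that
\begin{equation}\label{eq:rho0}
2E\sqrt{\rho_0}<\frac{\epsilon^2}{4\mu},\qquad 2B^2\rho_0\le\frac{\delta_1}2,\qquad 2\lambda\sqrt{\rho_0}\le1 .
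\end{equation}
We then choose a large $K_1\ge1$, and finally a large $K$.

\emph{Case 1: $\bar\delta\le K_1\sqrt{D/k}$.} Here $\nu\ge(K/K_1)\sqrt{kD}$. By \eqref{eq:rho}, $\rho(s)\le2k^22^{-(\nu-1)^2/(8k)}\le\rho_0$ for all $s$. Then \eqref{eq:Icomp} and \eqref{eq:crit} give $s_\nu>s_*$, and \eqref{eq:Pcomp} gives \eqref{eq:target} with $s=s_*$.

In the remaining cases $\bar\delta>K_1\sqrt{D/k}$, so $\nu\ge KD/\bar\delta$. Put
\[
\Delta_0=c_0\bar\delta,\qquad W=\{s:\Delta(s)<\Delta_0\}=(s_1,s_2),\qquad s_1=(1-\Delta_0)\scr,\qquad s_2=\scr/(1-\Delta_0).
\]
For $K$ large, $\rho(s)\le\rho_0$ outside $W$. Also
\begin{equation}\label{eq:wide}
\Delta_0^2\lambda\ge c_0^2K_1^2D\ln2 .
\end{equation}

\emph{Case 2: $\mu E\le\delta$, so that $\bar\delta=\delta$.} For $s\in W$ with $s\le2$, we have $s-s_1\le4\Delta_0$. Since $I_\nu$ is increasing and $I'\le E/2$,
\[
I(s)-I_\nu(s)\le2\Delta_0E+I(s_1)-I_\nu(s_1)\le\frac{2c_0\delta^2}{\mu}+2E\sqrt{\rho_0}<\frac{\epsilon^2}{2\mu}.
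\]
The same bound holds for $s\le2$ outside $W$, by \eqref{eq:Icomp}. Hence $s_\nu>(1+2\epsilon)s_*$. If $s_*\notin W$, we take $s=s_*$ as before.

If $s_*\in W$, we take $s=s_2\le s_*/(1-\Delta_0)^2\le(1+2\epsilon)s_*$. For the orthogonal constellation at this SNR, consider the rule that outputs $w$ if it is the only word with $Z(w)\ge M^{1+\Delta_0/2}$, and declares silence otherwise. Under $\P_1$, the Gaussian variable $\ln Z(0)$ has mean at least $(1+\Delta_0)\lambda$ and variance at most $4\lambda$. Each word that was not sent has $\E Z(w)=1$. So this rule errs with probability at most $e^{-\Delta_0^2\lambda/32}+e^{-\Delta_0\lambda/2}$.

The MAP rule has no larger overall error probability. By \eqref{eq:wide}, each of $\md(s_2)$, $\aue(s_2)$ and $\fa(s_2)$ is therefore at most $\delta_1/2$ when $K_1$ is large. Since $s_2\notin W$, \eqref{eq:Pcomp} gives \eqref{eq:target}.

\emph{Case 3: $\mu E>\delta$, so that $\bar\delta=\min(\mu E,1)$.} We show that neither $s_*$ nor $s_\nu$ lies in $W$. Then \eqref{eq:Icomp} and \eqref{eq:crit} give $s_\nu>s_*$, and \eqref{eq:Pcomp} gives \eqref{eq:target} with $s=s_*$.

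We need a lower bound on $I(s_1)$. Condition on the user's activity, and apply Jensen's inequality to the words that were not sent. With $u=s_1E=2(1-\Delta_0)\lambda$, this gives
\[
\frac{I(s_1)}\alpha\ge\E_1\ln\frac{Z(0)}{1+Z(0)/M}\ge\E_1\min\{\ln Z(0),\lambda\}-\ln2\ge\frac u2-\sqrt u-1 .
\]
Let $\tilde I$ be either $I$ or $I_\nu$, and let $s\in W$. By \eqref{eq:Icomp} and \eqref{eq:rho0},
\[
\tilde I(s)\ge I_\nu(s_1)\ge\alpha(1-\Delta_0)\lambda-\sqrt{2\lambda}-2 .
\]
Bounding $\tilde I$ by the entropy, and using $\tilde I'\le\alpha E/2$, we also have
\[
\tilde I((1+8\Delta_0)s)\le\alpha\lambda+1,\qquad \tilde I((1-8\Delta_0)s)\le\alpha\lambda\frac{1-8\Delta_0}{1-\Delta_0}\le\alpha\lambda(1-7\Delta_0).
\]
So the second difference of $\tilde I$ at $s$, with step $8\Delta_0s$, is at most $-5\alpha\Delta_0\lambda+10\sqrt\lambda$. For $\kappa'\in\{1,\kappa\}$, the second difference of $(s-\kappa'\ln s)/(2\mu)$ is at most $128\Delta_0^2/\mu$.

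Suppose that $s\in W$ is a global minimizer of $F$ or of $F^\kappa_\nu$. The second difference of that function at $s$ is then nonnegative, so
\begin{equation}\label{eq:contra}
5\alpha\Delta_0\lambda\le10\sqrt\lambda+128\Delta_0^2/\mu .
\end{equation}
A minimizer satisfies $s\ge1/\Gamma$. Hence $\lambda\ge(1-\Delta_0)sE/2\ge E/(4\Gamma)$, and $\mu\lambda\ge\bar\delta/8$. The last term of \eqref{eq:contra} is thus at most $1024c_0\Delta_0\lambda\le\alpha\Delta_0\lambda$. By \eqref{eq:wide}, $10\sqrt\lambda\le\alpha\Delta_0\lambda$ when $K_1$ is large. These two bounds contradict \eqref{eq:contra}.
\end{proof}

\subsection{Completing the Proof}

Apply Theorem \ref{thm:sim} to the constellation $\sqrt\kappa\,\bm x_\nu$, with energy $\kappa E$, density $\mu/\kappa$, accuracy $\delta_1$ and $\zeta=\delta/10$. This leaves $\Gamma$ unchanged. The potential of the scaled constellation at $s/\kappa$ equals $F_\nu^\kappa(s)$ up to an additive constant, so its smallest minimizer is $s_\nu/\kappa$. Since $\kappa(1+\delta_1)\le1+\delta$, the length conditions hold for large $K$, and all codewords have energy at most $(1+\delta)E$.

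Take $s$ from Lemma \ref{lem:target} and use the target $s/\kappa$. After division by $\sqrt\kappa$, the outputs behave, in the sense of Theorem \ref{thm:sim}, like those of the channel \eqref{eq:single} for $\bm x_\nu$ at SNR $s$. Apply the MAP rule to each of them.

Let $f$ be, in turn, the indicator of each of five events for a user:
\begin{itemize}
\item active and missed, or active and not missed;
\item active and given a wrong message, or active and not given a wrong message;
\item silent and declared active.
\end{itemize}
With probability at least $1-\delta/2$, all five empirical frequencies are within $\delta_1$ of their single-user values. Fix a realization of the matrices and of the decoder's randomness for which this remains true. The resulting code is deterministic.

Each of the three error fractions has the form $\hat U/(\hat U+\hat V)$, where $\hat U$ and $\hat V$ are among these frequencies. By \eqref{eq:target}, on the good event we have $\hat U\le U+2\delta_1$ and $\hat V\ge V-2\delta_1$. Here $U$ and $V$ are the corresponding probabilities for the orthogonal constellation at $s_*$. It follows that
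\[
\frac{\hat U}{\hat U+\hat V}\le\frac{U+2\delta_1}{U+V}.
\]
(If $V\le2\delta_1$, the right side is at least $1$.) The ratio $U/(U+V)$ is the corresponding entry of \eqref{eq:eps}. For missed detections and active user errors, $U+V=\alpha$. For false alarms, $U+V\ge\alpha(1-\epsilon_\MD)$. Using $2\delta_1=\alpha\delta/2$ and adding the failure probability $\delta/2$ gives \eqref{eq:main}.

The operation count follows from Theorem \ref{thm:sim}, with $d=k2^\nu$ and $O(k4^\nu)$ operations for each posterior mean or MAP decision. \qed

\section{Conclusion and Future Work}

For independent user activity with fixed $\alpha\in(0,1)$, the spatial coupling bound of \cite{LPV} can be attained within $\delta$ by a number of users that depends polynomially on $1/\delta$ and the total SNR, and not otherwise on the payload. It does not require exponential complexity in the payload. For bounded total SNR and polynomially small $\delta$, a constraint length of order $\sqrt{k\log k}$ suffices at every density. A logarithmic constraint length suffices when the total SNR or $\delta$ stays away from zero.

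We have not obtained polynomial complexity in $k$ when both $\mu E$ and $\delta$ tend to zero. In that regime the task includes matching the finite-payload performance of orthogonal signals on a single-user channel. It would also be useful to lower the exponent $13$, and to determine whether AMP itself has a guarantee like Theorem \ref{thm:sim} without held-out rows.

\end{document}
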